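# The Expected Size of Conformal Prediction Sets, by Averaging over the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhillon, Deligiannidis and Rainforth gave an exact finite-sample formula for the expected size of a split conformal prediction set. Their proof conditions on the test score of each label and recombines the results through a transition kernel. We give a shorter proof that needs neither device. At a constant threshold, the formula is the integrated form of the definition of their multiplicative factor. Averaging that identity over the threshold gives the theorem, with Tonelli's theorem as the only analytic tool. The argument allows ties, infinite thresholds, infinite sizes and scores without densities.

## 1 INTRODUCTION

Picture a laboratory that reports, for each specimen, every diagnosis whose score is at most some cut-off. Its manager asks: *how long is the average report?* If the cut-off is fixed, the answer is a tally. For each score up to the cut-off, count how many diagnoses receive that score on average, and add up the counts.

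The laboratory now adopts split conformal prediction, so the cut-off is computed from a calibration sample. The manager asks: *what changes when the cut-off is random?* Theorem 1 of Dhillon et al. [2024] gives the answer. Each count is weighted by the probability that the cut-off reaches its score.

We show that the second answer follows from the first by taking an average. The original proof is not long, so the gain is modest: a shorter argument with less machinery. This note offers:

- a proof of the full theorem without conditional distributions or transition kernels (cf. Section 4 and Appendix A.1);
- the conditional versions of the theorem, from the same identity (cf. Section 4.2);
- direct computations of the standard multiplicative factors, for arbitrary models (cf. Appendix B).

## 2 BACKGROUND

Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, for $i=1,\dots,n$, be calibration data, and let $X_{n+1}$ be a test feature. Fix a measurable non-conformity function $R:\mathcal X\times\mathcal Y\to\mathcal R$, where $\mathcal R\subseteq\mathbb R$ is Borel. Any auxiliary randomness in the score can be included in the feature. The calibration scores and the test scores are
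$$R_i=R(Z_i),\qquad S_y=R(X_{n+1},y)\quad (y\in\mathcal Y).$$

For $\alpha\in(0,1)$, put $n_\alpha=\lceil(1-\alpha)(n+1)\rceil-1\in\{0,\dots,n\}$. The threshold $\tau$ is the $(n_\alpha+1)$-th smallest of $R_1,\dots,R_n,\infty$, counted with multiplicity. The split conformal prediction set [Papadopoulos et al., 2002; Vovk et al., 2005] is
$$\hat C=\{y\in\mathcal Y: S_y\le\tau\}.\tag{1}$$

The spaces $\mathcal Y$ and $\mathcal R$ carry $\sigma$-finite reference measures $dy$ and $dr$, such as Lebesgue or counting measure. We write $|\cdot|$ for size under $dy$. Integrals may be infinite, and $0\cdot\infty=0$.

We use one result without proof, **Tonelli's theorem** [Folland, 1999, Theorem 2.37]. For a non-negative measurable function on a product of two $\sigma$-finite measure spaces, the partial integrals are measurable, and both iterated integrals equal the integral against the product measure.

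## 3 RELATED WORK

Much of the early theory of conformal set sizes is asymptotic [Lei et al., 2013; Sadinle et al., 2019]. The finite-sample theorem studied here, its conditional versions and the multiplicative factor are due to Dhillon et al. [2024]. Their Appendix A.1 is the simplest earlier proof known to us. Zecchin et al. [2024] use the factor to bound the expected size in terms of generalization error. Tibshirani et al. [2026, Section 4] write the expected size, when $|\mathcal Y|<\infty$, as a multiple of a type II error.

The ingredients of our proof are not new. That the expected size of a random set is the integral of its inclusion probabilities is the formula of Robbins [1944], used for confidence sets by Pratt [1961]. The binomial expression for the law of an order statistic is classical [David and Nagaraja, 2003]. The original proof also uses both facts.

The closest viewpoint to ours is that of Wang et al. [2026, Section 2.3]. They evaluate the average size at a fixed threshold at the calibrated threshold, and derive its asymptotic distribution. For absolute residuals the size is simply $2\tau$, as used by Das et al. [2026], and our averaging step is then the textbook proof of $\mathbb E[\tau]=\int_0^\infty\mathbb P\{\tau\ge r\}\,dr$. Our contribution is the observation that this step proves the general theorem.

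## 4 THEORETICAL QUANTIFICATION

Suppose first that each $S_y$ has a density or mass function $p_y(r)$ with respect to $dr$, jointly measurable in $(y,r)$. Dhillon et al. [2024] define the multiplicative factor as
$$\#_R(r)=\int_{\mathcal Y}p_y(r)\,dy.\tag{2}$$

Integrating this definition over the scores up to a constant $t$ gives
$$\int_{\mathcal Y}\mathbb P\{S_y\le t\}\,dy=\int_{\mathcal R}\mathbf 1\{r\le t\}\,\#_R(r)\,dr,\qquad t\in\mathcal R\cup\{\infty\}.\tag{3}$$
This is the laboratory's tally. By Tonelli's theorem, its left side is $V(t)=\mathbb E\,|\{y:S_y\le t\}|$, the expected size at threshold $t$.

Averaging Equation 3 over the law of $\tau$ turns the indicator into a probability:
$$\mathbb E|\hat C|=\int_{\mathcal R}\mathbb P\{\tau\ge r\}\,\#_R(r)\,dr.\tag{4}$$

For i.i.d. calibration scores this probability is binomial. Write $\tilde P_R(r)=\mathbb P\{R_1<r\}$, and let $P_{B(n,q)}$ be the binomial distribution function with $n$ trials and success probability $q$. Then
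$$\mathbb E|\hat C|=\int_{\mathcal R}P_{B(n,\tilde P_R(r))}(n_\alpha)\,\#_R(r)\,dr.\tag{5}$$

The precise statement follows, and Appendix A.1 proves it.

**Theorem 1** (Expected size; Dhillon et al., 2024). *Let $\#_R$ be given by Equation 2 or, more generally, be any non-negative measurable function satisfying Equation 3. If $S_y$ is independent of $(R_1,\dots,R_n)$ for each $y$, then Equation 4 holds. If $R_1,\dots,R_n$ are also i.i.d., then Equation 5 holds.*

*Without assuming that such a function exists, both conclusions hold with $\#_R(r)\,dr$ replaced by the measure $\#_R(A)=\int_{\mathcal Y}\mathbb P\{S_y\in A\}\,dy$.*

The original statement is the case of Equation 2. We include the measure version because the original proof establishes it along the way.

**Multiplicative Factor.** Since Equation 3 is all that is required, the factor can be read off from $V$. Table 1 lists three cases, which are verified in Appendix B. The original derivations of the two regression factors pass through a density for the model's output. No such density is needed here, so the computation also covers models with finitely many outputs, such as random forests.

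**Table 1: Factors obtained from the size at a fixed threshold.** Here $M$ is the model, $c_{m,p}$ is the volume of the unit $l_p$ ball in $\mathbb R^m$, and $M_\Delta$ is the half-width of the predicted quantile interval.

| Score | $V(t)$ | $\#_R(r)$ |
|---|---|---|
| $\lVert M(x)-y\rVert_p^p$ on $\mathbb R^m$ | $c_{m,p}\,t^{m/p}$ | $c_{m,p}\,(m/p)\,r^{m/p-1}$ |
| CQR [Romano et al., 2019] | $2\,\mathbb E[(t+M_\Delta(X_{n+1}))_+]$ | $2\,\mathbb P\{M_\Delta(X_{n+1})\ge -r\}$ |
| $\mathbf 1\{M(x)\ne y\}$ | $1$ at $t=0$; $\lvert\mathcal Y\rvert$ at $t=1$ | $1$ at $r=0$; $\lvert\mathcal Y\rvert-1$ at $r=1$ |

### 4.1 Insights

**What is removed.** The event $\{S_y\le\tau\}$ involves two independent variables, and a proof may hold either one fixed. Dhillon et al. [2024] fix $S_y$, whose law changes with $y$. Their argument then has four stages:

1. Condition on the possibly null event $\{S_y=r\}$, and remove the conditioning by independence.
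2. Regard the laws of the $S_y$ as a transition kernel.
3. Interchange integrals against that kernel, which produces a mixture measure.
4. Pass from the mixture measure to its density.

We fix $\tau$, whose law is the same for every label. The first three stages become a single average of Equation 3 against one probability measure. The fourth is needed only on half-lines, where it is Equation 3 itself.

**What is kept.** Robbins' formula and the binomial count appear in both proofs. We also still exchange integrals, but only for products of fixed measures.

**The condition on the factor is necessary.** If $n_\alpha<n$ and every calibration score equals $t$, then Equation 4 is Equation 3 at $t$. If $n_\alpha=n$, it is Equation 3 at $\infty$. So a function makes Equation 4 true for all levels and all independent calibration scores exactly when it satisfies Equation 3.

### 4.2 Conditional Expectation

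The laboratory may also ask about one particular specimen, or about the calibration sample it has already drawn. For the first question, let $\#_R(A;x)=|\{y:R(x,y)\in A\}|$. The density of this measure, when it exists, is the feature-specific factor of Dhillon et al. [2024]. The two answers are
$$\mathbb E\big[|\hat C|\,\big|\,X_{n+1}=x\big]=\int_{\mathcal R}\mathbb P\{\tau\ge r\}\,\#_R(dr;x),\tag{6}$$
$$\mathbb E\big[|\hat C|\,\big|\,Z_{1:n}=z_{1:n}\big]=\int_{\mathcal R}\mathbf 1\{r\le\tau(z_{1:n})\}\,\#_R(dr).\tag{7}$$

These are the formulas of their Corollaries 2 and 4. Appendix A.2 gives the proof.

**Corollary 2** (Conditional expected sizes). *If $X_{n+1}$ is independent of $Z_{1:n}$, then Equations 6 and 7 hold. If the calibration scores are also i.i.d., the probability in Equation 6 equals $P_{B(n,\tilde P_R(r))}(n_\alpha)$.*

## 5 CONCLUSIONS

The expected-size formula for split conformal prediction is the fixed-threshold identity, Equation 3, averaged over the threshold. The same identity gives the conditional formulas and the standard multiplicative factors. The laboratory of Section 1 can therefore keep its original tally and average it over the calibrated cut-off.

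## A PROOFS

All integrands below are non-negative and jointly measurable, so Tonelli's theorem justifies every change in the order of integration.

### A.1 Proof for Theorem 1

*Proof.* The factor in Equation 2 satisfies Equation 3: integrate $\mathbb P\{S_y\le t\}=\int_{\mathcal R}\mathbf 1\{r\le t\}\,p_y(r)\,dr$ over $y$.

Now integrate Equation 3 in $t$ against the law of $\tau$, taking this integral innermost on both sides. On the left, $\mathbb P\{S_y\le t\}$ becomes $\mathbb P\{S_y\le\tau\}$, because $(S_y,\tau)$ has a product law. On the right, $\mathbf 1\{r\le t\}$ becomes $\mathbb P\{\tau\ge r\}$. Since $|\hat C|=\int_{\mathcal Y}\mathbf 1\{S_y\le\tau\}\,dy$, we obtain Equation 4:
$$\mathbb E|\hat C|=\int_{\mathcal Y}\mathbb P\{S_y\le\tau\}\,dy=\int_{\mathcal R}\mathbb P\{\tau\ge r\}\,\#_R(r)\,dr.$$

By the definition of $\tau$, we have $\tau\ge r$ exactly when $\sum_{i=1}^n\mathbf 1\{R_i<r\}\le n_\alpha$. For i.i.d. scores this sum has law $B(n,\tilde P_R(r))$, which gives Equation 5.

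For the measure version, Equation 3 is the definition of $\#_R(\{r:r\le t\})$. If $|\mathcal Y|<\infty$, then $\#_R$ is finite and the argument applies unchanged. Otherwise, partition $\mathcal Y$ into countably many sets of finite size, apply the argument with $dy$ restricted to each, and add the results. ∎

### A.2 Proof for Corollary 2

*Proof.* The size $|\hat C|$ is a non-negative measurable function of the independent pair $(X_{n+1},Z_{1:n})$. By Tonelli's theorem, fixing one member of the pair and averaging over the other gives a version of the conditional expectation.

Fixing $X_{n+1}=x$ gives the setting of Theorem 1 with a constant test feature, for which the measure is $\#_R(\cdot\,;x)$. This proves Equation 6 and its binomial form. Fixing $Z_{1:n}=z_{1:n}$ gives $V(\tau(z_{1:n}))$, and the measure version of Equation 3 turns this into Equation 7. ∎

## B MULTIPLICATIVE FACTOR

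We check Equation 3 for each row of Table 1.

### B.1 $l_p$ Loss for Regression

Take $\mathcal Y=\mathbb R^m$ and $\mathcal R=[0,\infty)$ with Lebesgue measure, and let $p\ge1$. For every $x$, the set $\{y:\lVert M(x)-y\rVert_p^p\le t\}$ is an $l_p$ ball of radius $t^{1/p}$. Hence, for $t\in[0,\infty]$,
$$V(t)=c_{m,p}\,t^{m/p}=\int_0^t c_{m,p}\,\frac mp\,r^{m/p-1}\,dr.$$
For $m=1$ we have $c_{1,p}=2$, so the factor is $2r^{1/p-1}/p$.

### B.2 Conformalized Quantile Regression

Take $\mathcal Y=\mathcal R=\mathbb R$ with Lebesgue measure. If the predicted quantile interval has centre $M(x)$ and half-width $M_\Delta(x)\ge0$, the score is $R(x,y)=|y-M(x)|-M_\Delta(x)$. The labels with score at most $t$ form a possibly empty interval of length
$$2\,(t+M_\Delta(x))_+=\int_{\mathbb R}\mathbf 1\{r\le t\}\cdot2\,\mathbf 1\{M_\Delta(x)\ge-r\}\,dr.$$
Averaging over $x$ gives Equation 3 with $\#_R(r)=2\,\mathbb P\{M_\Delta(X_{n+1})\ge-r\}$. This agrees with the expression of Dhillon et al. [2024] outside a countable set of $r$.

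### B.3 0-1 Loss for Classification

Take $\mathcal Y$ discrete and $\mathcal R=\{0,1\}$, both with counting measure. Threshold $0$ admits only the label $M(x)$, while thresholds $1$ and $\infty$ admit every label. So Equation 3 holds with $\#_R(0)=1$ and $\#_R(1)=|\mathcal Y|-1$.
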